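# Double sampling under a contact budget: the exact minimax risk over all follow-up designs

Claude

*Autonomous unpublished manuscript*

**Summary.** Double sampling recovers informatively missing outcomes by contacting some of the affected patients. Levis et al. (2022) showed that a one-step estimator of a counterfactual mean is then efficient, provided two products of nuisance errors are negligible. We let the investigator choose, sequentially if desired, which $m$ of $n$ patients to contact. Those contacted respond with an unknown probability. Suppose the treatment probability, response probability and outcome regressions have Hölder exponents $\alpha$, $\kappa$ and $\beta$ in $d$ covariates with an arbitrary distribution. We prove that the minimax root mean squared error, over all designs and estimators, is of exact order

$$
m^{-1/2}+\{n\log(2+mn^{-2s})\}^{-s},\qquad s=\{\min(\alpha,\kappa)+\beta\}/d .
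$$

Efficient inference at the best allocation of contacts is possible if and only if $m=o(n^{2s})$. The optimal designs contact small clusters of similar patients. When $\kappa+\beta<d/2$, no estimator under conventional independent follow-up is root-$m$ consistent, however large the cohort. We also give an upper bound for general coarsening.

**Key words:** Causal inference; Double sampling; Minimax risk; Nonresponse; Study design.

## 1. Introduction

When outcomes in electronic health records (EHR) may be missing not at random, one remedy is to go back to some of the patients and ask. This device, double sampling, dates to Hansen and Hurwitz (1946); see also Frangakis and Rubin (2001). Levis et al. (2022) developed it for causal effects. Their main result, Theorem 2, bounds the error of a one-step estimator by $n^{-1/2}$ plus a bias term, and gives efficiency when that term is $o_P(n^{-1/2})$. The bias is a sum of two products of nuisance errors, one due to confounding and one due to follow-up. Patients enter follow-up independently, with probabilities bounded away from zero.

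In an EHR study, the number $m$ of affordable contacts may be far below the cohort size $n$, and some patients will not answer. The probability of recovering an outcome is then unknown, and both factors of the second product must be learned from $m$ contacts. We ask how much of the resulting error a better design and analysis can remove.

Two lines of work are closest. The first reduces bias in an independent sample. Higher-order influence functions do so for missing data, including monotone patterns (Robins et al., 2008, 2016). For a mean with outcomes missing at random, they give efficiency when two Hölder exponents sum to more than $d/2$ (Liu et al., 2017). Root-$n$ estimation is impossible below that value (Robins et al., 2009). Fitting nuisance functions on separate samples gives related gains (Newey and Robins, 2018; McClean et al., 2024). Rough covariate densities slow estimation in neighbouring problems (Aronow and Lopatto, 2026; Hou and Li, 2026), and an effective sample size of $n\log n$ arises with discrete covariates (Zeng et al., 2024; Tan and Syrgkanis, 2026). The second line chooses sampling probabilities to reduce variance (Hahn et al., 2011; Armstrong, 2022; Zrnic and Candès, 2024; Kluger and Bates, 2026). Our designs are also related to the survey practice of replacing nonrespondents by similar units (Nishimura, 2015).

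We optimize design and estimator together. We determine the minimax risk up to constants for every cohort size, budget and smoothness, and we find the exact range of budgets that permits efficient inference. The lower bounds cover all sequential designs. Upper bounds are proved in Appendix A and lower bounds in Appendix B.

## 2. A hypothetical follow-up study

### 2.1 Setting and notation

Consider a study of long-term outcomes after surgery, in which missing outcomes can be sought by telephone. Each of $n$ independent subjects has a record $X=(L,A,R,D,Y)\sim P$. Here $L\in[0,1]^d$ contains the confounders, $A$ is the treatment and $Y\in[0,1]$ is the outcome. The indicator $R$ says whether $Y$ is in the EHR, and $D$ says whether the subject would respond if contacted. Fix a treatment level $a$ and put $T=1(A=a)$ and $M=T(1-R)$.

The EHR shows $(L,A,R,RY)$ for everyone. Contacting a subject with $M=1$ reveals $(D,DY)$. A *procedure with budget* $m\le n$ contacts at most $m$ subjects and reports an estimate. Each choice may depend on the entire EHR, on earlier responses and on external randomization.

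Define the following functions of $L$:

$$
\begin{aligned}
\pi&=P(T=1\mid L),&\gamma&=P(R=1\mid L,T=1),&\rho&=P(D=1\mid L,M=1),\\
\mu&=\mathbb E(Y\mid L,T=1),&\nu&=\mathbb E(Y\mid L,M=1),&\sigma^2&=\operatorname{Var}(Y\mid L,M=1).
\end{aligned}
$$

The estimand is $\tau=\mathbb E\mu(L)$, which is the counterfactual mean under the usual causal assumptions. The model $\mathcal P$ consists of the laws satisfying three conditions.

**Assumption 1** (Noninformative response to follow-up). $D\perp Y\mid L,M=1$.

**Assumption 2** (Positivity). The functions $\pi$, $1-\gamma$, $\rho$ and $\sigma^2$ are at least $\epsilon$, for a fixed $\epsilon\in(0,1/8]$.

**Assumption 3** (Smoothness). The six functions have Hölder norm at most $H$ on $[0,1]^d$, for a fixed $H\ge1$. The exponent is $\alpha$ for $\pi$, $\kappa$ for $\rho$, $\beta$ for $\mu$ and $\nu$, and $\zeta$ for $\gamma$ and $\sigma^2$. Here $0<\zeta\le\min(1,\alpha,\beta,\kappa)$ may be arbitrarily small.

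The law of $L$ is unrestricted, and $R$ may depend on $Y$. Unless indicated otherwise, the positive constants $c$ and $C$ depend only on the constants defining $\mathcal P$.

### 2.2 Follow-up strategy #1

Write $\theta=(1/\rho,\nu,1/\pi,\mu)$. For $\vartheta\in\mathbb R^4$, let

$$
\varphi(X;\vartheta)=\vartheta_4+T\vartheta_3\big[RY+(1-R)\{\vartheta_2+D\vartheta_1(Y-\vartheta_2)\}-\vartheta_4\big].
$$

A function supplied as the second argument is evaluated at $L$. Direct calculation gives $\mathbb E\{\varphi(X;\vartheta)\mid L\}=\mu+b(L;\vartheta)$, where

$$
b(L;\vartheta)=(1-\pi\vartheta_3)(\vartheta_4-\mu)+\pi\vartheta_3(1-\gamma)(1-\rho\vartheta_1)(\vartheta_2-\nu). \tag{1}
$$

The first strategy contacts subjects with $M=1$ independently, with probability $e(L)$. Let $I$ indicate contact, and let $\varphi_e$ be $\varphi$ with $D$ replaced by $ID/e(L)$. The estimator of Levis et al. (2022) averages $\varphi_e(X;\tilde\theta)$ for an independently trained $\tilde\theta$. The bias term in their Theorem 2 is $B=\int b(x;\tilde\theta(x))\,dP_L(x)$.

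Their efficiency bound is

$$
V(e)=\operatorname{Var}\varphi_e(X;\theta)=\mathbb ES_0^2+\mathbb E(Mw^2/e),
$$

where $w=\sigma/(\pi\sqrt\rho)$ and $S_0=\mu-\tau+T\{RY+(1-R)\nu-\mu\}/\pi$. Its best value for the budget, on the scale of the estimator, is

$$
V^\star=n^{-1}\min\{V(e):0<e\le1,\ \mathbb E(Me)\le m/n\}.
$$

The allocation $e_z=\min(1,zw)$ minimizes $w^2/e+e/z^2$ pointwise. It therefore minimizes $V$ among allocations of no greater cost. The optimum $e^\star$ is $e_z$ for the largest feasible $z\le\epsilon^{-1/2}$, and $e^\star\ge cm/n$. The choice $e=m/n$ and the Cauchy–Schwarz inequality give $c/m\le V^\star\le C/m$.

Sequential designs cannot lower this nonparametric bound. The next statement adapts an argument of Armstrong (2022), allowing $m/n\to0$.

**Proposition 1.** *Fix $P\in\mathcal P$. Let $\mathcal N_u$ contain the laws $P'$ satisfying Assumption 1 and $|dP'/dP-1|\le u/\sqrt m$. For any procedures with budgets $m\to\infty$,*

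$$
\lim_{u\to\infty}\liminf_{m\to\infty}\ \sup_{P'\in\mathcal N_u}\frac{\mathbb E_{P'}\{\hat\tau-\tau(P')\}^2}{V^\star(P)}\ge1 .
$$

We call a sequence of procedures *efficient* if $(\hat\tau-\tau)/\sqrt{V^\star}$ converges in law to $N(0,1)$ uniformly over $\mathcal P$.

### 2.3 The cost of dispersed follow-up

At the usual regression rates, the follow-up part of $B$ is bounded by a multiple of $m^{-\kappa/(2\kappa+d)-\beta/(2\beta+d)}$. This is $o(m^{-1/2})$ only if $\kappa\beta>d^2/4$. Changing the estimator alone cannot fully solve the problem.

Call a design *dispersed* if, given the EHR, any $j$ specified subjects are all contacted with probability at most $(C_1m/n)^j$, for a fixed $C_1$ and every $j$. This includes strategy #1 with $e\le C_1m/n$, and stratified sampling with sampling fractions of that order.

**Proposition 2.** *Suppose $s'=(\kappa+\beta)/d<1/2$. For large $m$ and every $n\ge m$, any estimator under a dispersed design has worst-case root mean squared error at least $c\,m^{-2s'/(1+2s')}$, where $c$ may depend on $C_1$. This holds even if $\pi$ and the law of $L$ are known.*

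## 3. Double sampling in clusters

### 3.1 Main result

Put

$$
s=\frac{\min(\alpha,\kappa)+\beta}{d},\qquad r_s(n,m)=m^{-1/2}+\{n\log(2+mn^{-2s})\}^{-s}.
$$

**Theorem 1.**

*(a) For all $1\le m\le n$, with the infimum taken over all procedures with budget $m$,*

$$
c\,r_s(n,m)\le\inf\ \sup_{P\in\mathcal P}\{\mathbb E_P(\hat\tau-\tau)^2\}^{1/2}\le C\,r_s(n,m).
$$

*(b) Let $m\to\infty$. Efficient procedures exist if and only if $m=o(n^{2s})$. If this condition fails, no procedure makes $(\hat\tau-\tau)/\sqrt{v_n(P)}$ uniformly asymptotically standard normal with $\sup_Pv_n(P)=O(1/m)$. This impossibility persists when $L$ is required to have a density between $1/2$ and $2$.*

We note three consequences. First, the rate is $m^{-1/2}$ until the budget reaches $n^{2s}$, and further contacts help only logarithmically. For Lipschitz functions of eight covariates, the product bound of Section 2.3 is $m^{-1/5}$, and dispersed designs cannot beat $m^{-1/3}$. Theorem 1 gives efficient inference whenever $m=o(\sqrt n)$.

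Second, the roughness of $\rho$ is paid for through $n$, exactly as that of $\pi$ is. This is so even though response is observed for only $m$ subjects.

Third, the experiment of Levis et al. (2022) is the case $m=n$, with their $S$ and $\eta_{a,0}$ in place of $D$ and $\rho$. Its minimax rate over $\mathcal P$ is $n^{-1/2}+(n\log n)^{-s}$. The condition $\min(\alpha,\kappa)\beta>d^2/4$ obtained from their product bound is replaced by the necessary and sufficient condition $\min(\alpha,\kappa)+\beta>d/2$.

Two designs prove the upper bound: strategy #2 for $m\le n^{2s}$ and strategy #3 for larger budgets. We describe them for $m$ above a fixed constant, since otherwise the upper bound is trivial. Final estimates are truncated to $[0,1]$.

### 3.2 Pilot estimates and local configurations

Take $m_1=\lceil m^{9/10}\rceil$ subjects as a pilot sample and contact all of them who have $M=1$. Divide $[0,1]^d$ into $k_1$ equal dyadic cubes, with $m^{1/20}\le k_1<2^dm^{1/20}$. Within each cube:

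- estimate $\pi$, $\rho$ and $u=\pi(1-\gamma)\rho=P(MD=1\mid L)$ by sample proportions;
- estimate $\nu$ and $\sigma^2$ by the mean and variance of $Y$ among subjects with $MD=1$;
- estimate $\mu$ by the mean of $RY+(1-R)\tilde\nu$ among subjects with $T=1$.

Tildes denote these estimates. We set $0/0=0$, truncate $\tilde\pi,\tilde\rho,\tilde\sigma^2$ below at $\epsilon$, and truncate $\tilde u$ below at $\epsilon^3$. Let $\tilde e_0=\min(1,\tilde z\tilde w)$, where $\tilde z$ is the largest $z\le\epsilon^{-1/2}$ for which the pilot average of $M\min(1,z\tilde w)$ is at most $m/n$. Finally, put

$$
\xi=m^{-\zeta/(40d)},\qquad K=\lceil40d/\zeta\rceil,
$$

so that $\xi^K\le1/m$.

Let $\phi(x)\in\mathbb R^q$ list the monomials of degree less than $\max(\alpha,\beta,\kappa)$. A *stencil* is a set $\Sigma$ of at most $q$ subjects. It *reproduces* subject $j$ if

$$
\phi(L_j)=\sum_{i\in\Sigma}c_{ji}\phi(L_i)\quad\text{for some coefficients with }|c_{ji}|\le1 .
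$$

A *configuration of width $J$* consists of $4KJ$ ordered, disjoint stencils, whose members are called *donors*, and some further subjects, called *targets*. Each stencil must reproduce every target and every member of a later stencil. All selections below use fixed rules based on covariates.

**Lemma 1.** *Any set of more than $4KJq$ subjects can be arranged as a configuration of width $J$.*

*Proof.* Among the vectors $\phi(L_i)$, choose a basis of their span with maximal volume. By Cramér's rule, the corresponding subjects reproduce all the others. Remove them and repeat until $4KJ$ stencils have been chosen. ∎

Such a basis is a barycentric spanner (Awerbuch and Kleinberg, 2008).

Within a configuration, group consecutive stencils into $4K$ *panels* of $J$ stencils each, and put $W_{ji}=c_{ji}/J$. We estimate the four components of $\theta$ in order, using the following variables.

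| $v$ | $\theta_v$ | $U_{vi}$ | $U'_{vi}$ | $\tilde u_v$ |
|---|---|---|---|---|
| 1 | $1/\rho$ | $M_iD_i$ | $M_i$ | $\tilde u$ |
| 2 | $\nu$ | $M_iD_i$ | $M_iD_iY_i$ | $\tilde u$ |
| 3 | $1/\pi$ | $T_i$ | $1$ | $\tilde\pi$ |
| 4 | $\mu$ | $T_i$ | $T_i\{R_iY_i+(1-R_i)\hat\theta_{2i}\}$ | $\tilde\pi$ |

Start from $\hat\theta^{(0)}_{vj}=0$. For $\ell=1,\dots,K$, and every $j$ that is a target or lies beyond panel $(v-1)K+\ell$, set

$$
\hat\theta^{(\ell)}_{vj}=\sum_{i\in\text{panel }(v-1)K+\ell}W_{ji}\left\{\hat\theta^{(\ell-1)}_{vi}+\frac{U'_{vi}-U_{vi}\hat\theta^{(\ell-1)}_{vi}}{\tilde u_v(L_i)}\right\}. \tag{2}
$$

Write $\hat\theta_{vj}=\hat\theta^{(K)}_{vj}$. Each iteration multiplies the error left by the previous one by the pilot error, as in higher-order influence functions. Separate panels make the factors in (1) independent, as in Newey and Robins (2018).

### 3.3 Follow-up strategy #2

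This strategy spends a small part of the budget on estimating $B$. Choose an integer $1\le J\le\log m$ and put $\delta=J^{-1/2}/4$. Split the subjects outside the pilot into an *audit sample* of size $N=\lfloor\delta n\rfloor$ and a *main sample* of size $n_2=n-m_1-N$.

In the main sample, use strategy #1 with $\tilde e=(1-3\delta)\tilde e_0$, and let $\tilde\tau$ be the average of $\varphi_{\tilde e}(X;\tilde\theta)$. Here $\tilde\theta$ may be any estimator trained on the pilot and bounded by a fixed constant, on which $C$ may depend. Put $\varepsilon^2=\sup_P\mathbb E\|\tilde\theta-\theta\|^2_{L_2(P)}$. The estimates of Section 3.2 have $\varepsilon\le C\xi$.

There is a surjection $\Gamma:[0,1]\to[0,1]^d$ that is Hölder of order $1/d$ (Milne, 1980). List the audit subjects in increasing order of $\min\Gamma^{-1}(L)$, and put $g_0=8KJq$. Repeat the following *round* until fewer than $g_0$ subjects remain:

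1. Cut the list into consecutive groups with sizes in $[g_0,2g_0)$.
2. Arrange each group as a configuration of width $J$.
3. Keep only the donors on the list.

Select each group $G$, from every round, independently with probability $m/n$. Let $I_G$ indicate selection, and contact the members of selected groups who have $M=1$. Define

$$
\hat B=\frac{n}{mN}\sum_GI_G\sum_{j\text{ target in }G}\{\varphi(X_j;\tilde\theta)-\varphi(X_j;\hat\theta_j)\},\qquad\hat\tau=\tilde\tau-\hat B .
$$

If more than $m$ contacts would be needed, stop and report zero.

**Theorem 2.** *Strategy #2 satisfies*

$$
\sup_{P\in\mathcal P}\mathbb E(\hat\tau-\tau)^2\le C\left\{\frac{1+J^{3/2}\varepsilon^2}{m}+J^3n^{-2s}\right\}.
$$

*It is efficient if $J\to\infty$, $J^{3/2}\varepsilon^2\to0$ and $J^3mn^{-2s}\to0$. In that case the sample variance of the main-sample terms, divided by $n_2$, is uniformly ratio-consistent for $V^\star$.*

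A suitable $J$ exists whenever $\varepsilon\to0$ and $m=o(n^{2s})$. Thus $\tilde\theta$ need only be consistent, and Wald intervals centred at $\hat\tau$ are valid.

### 3.4 Follow-up strategy #3

For larger budgets, we use signed weights to imitate a cohort $t$ times as large, at a variance cost of $\exp(Ct)$. Extrapolating the sample size is an idea from the estimation of unseen species (Good and Toulmin, 1956; Orlitsky et al., 2016; Wu and Yang, 2019). Here it is applied to the search for donors.

Let $\mathsf T_j$ be the Chebyshev polynomial of degree $j$. For an integer $k\ge0$, put $y=\{\lambda/(4k+1)\}^{1/2}$ and define coefficients $a_{k,N}$ by

$$
f_k(\lambda)=\exp(-\lambda)\left\{\frac{\mathsf T_{2k+1}(y)}{(2k+1)y}\right\}^2=\exp(-\lambda)\sum_{N\ge0}a_{k,N}\frac{\lambda^N}{N!}. \tag{3}
$$

Then $a_{k,0}=1$, and $a_{k,N}=0$ for $N>2k$.

Suppose a fold of subjects has $N$ members with covariates in a region $\mathcal U$. A *signed draw from $\mathcal U$ with effort $k$* has two branches. The first returns nobody and has coefficient $a_{k,N}$. The second returns a uniformly chosen one of the $N$ members and has coefficient $1-a_{k,N}$. Choose a branch with probability proportional to its absolute coefficient. Its *weight* is the sign of that coefficient times $|a_{k,N}|+|1-a_{k,N}|$.

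Put $q_0=4Kq$. A set of subjects *serves* a point $x$ if it contains the donors of a width-one configuration with a target at $x$. Fix $1\le t\le\log n$. Let $\mathcal Q_0,\dots,\mathcal Q_{l_*}$ be dyadic partitions whose side lengths double at each step, starting with between $nt$ and $2^dnt$ cubes and ending with the pilot partition.

For each $0\le l\le l_*$ and $0\le i\le i_*=\lceil\log n\rceil$, set aside $4q_0$ folds of fresh subjects. Their sizes are independent Poisson variables with mean $n_{li}$, and their effort is $k_{li}$, where

$$
n_{li}=\frac{n}{64q_0(l+1)^2(i+1)^2},\qquad k_{li}=\left\lfloor\frac{t}{(l+1)^2(i+1)^2}\right\rfloor .
$$

Take $m_2=\lfloor m/(2q_0+2)\rfloor$ further subjects as targets. Report zero if the cohort is exhausted, which has probability at most $\exp(-cn)$.

For each target $j$, using independent randomization, run levels $l=0,\dots,l_*$. Level $l$ takes place in the cube $Q\in\mathcal Q_l$ containing $L_j$ and starts with an empty set $\mathcal Z$. For $i=i_*,\dots,0$:

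1. Let $\mathcal U$ be the part of $Q$ not served by $\mathcal Z$.
2. Make one signed draw from $\mathcal U$ in each fold with index $(l,i)$, and add the returned subjects to $\mathcal Z$.
3. End the whole search if $\mathcal Z$ serves $L_j$.

Repeated sampling from the unserved region is in the spirit of Clarkson (1995).

The search uses covariates only. If it succeeds, contact those with $M=1$ among the target and its at most $q_0$ donors, and compute (2). Let $\Omega_j$ be the product of the weights of all draws made, and report

$$
\hat\tau=m_2^{-1}\sum_j\Omega_j\,\varphi(X_j;\hat\theta_j),
$$

with unsuccessful searches contributing zero. At most $m_1+m/2\le m$ contacts are made.

**Theorem 3.** *If $s<1$, strategy #3 satisfies*

$$
\sup_{P\in\mathcal P}\mathbb E(\hat\tau-\tau)^2\le C(nt)^{-2s}+\exp(Ct)\left(\frac1m+\frac{\log^6n}{n}\right).
$$

The upper bound in Theorem 1(a) now follows. If $m\le n^{2s}$, use Theorem 2 with $J=1$. Otherwise $s<1/2$ and $x=mn^{-2s}>1$. Take $t=\max(1,c\log x)$, with $c\le1$ small enough that $\exp(Ct)\le C'\sqrt x$. The second term in Theorem 3 is then at most a constant times

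$$
n^{-2s}x^{-1/2}+n^{-1/2-s}\log^6n=O\{(nt)^{-2s}\}.
$$

## 4. Clustered follow-up for arbitrary coarsening

Levis et al. (2022, Theorem A.1 and Proposition A.4) also treat a general functional $\chi$ of a complete-data law $P^*$, with influence function $\dot\chi$. Given an independent estimate $\tilde P^*$, their bias is the sum of a follow-up product and the complete-data remainder

$$
\mathrm{Bias}_\chi=\chi(\tilde P^*)+\mathbb E_{P^*}\dot\chi(\,\cdot\,;\tilde P^*)-\chi(P^*).
$$

Our designs replace the follow-up product.

**Corollary 1.** *Suppose there are finitely many coarsening patterns, with fixed positive probabilities, and $\dot\chi(\,\cdot\,;\tilde P^*)$ is uniformly bounded. Within each incomplete pattern $k$, let $L\in[0,1]^{d_k}$ be the initially observed data, let $Y$ be $\dot\chi(\,\cdot\,;\tilde P^*)$ rescaled to $[0,1]$, and set $T=1$ and $R=0$. Suppose this law satisfies Assumptions 1–3 with fixed constants and exponents $\kappa_k,\beta_k$. With $s_k=(\kappa_k+\beta_k)/d_k$, some procedure with budget $m\to\infty$ has*

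$$
\hat\chi-\chi(P^*)=\mathrm{Bias}_\chi+O_P\Big\{\max_kr_{s_k}(n,m)\Big\}.
$$

*Proof.* Split the budget equally among incomplete patterns, capping each share at the number of subjects in the pattern. Estimate the mean of $\dot\chi$ in each by Theorem 1(a) with $\alpha=\kappa_k$, and use the sample mean in the complete pattern. Average with the empirical pattern frequencies and add $\chi(\tilde P^*)$. The frequencies have error $O_P(n^{-1/2})$, and constant changes in $n$ and $m$ change $r_s$ by a constant factor. ∎

## 5. Discussion

The follow-up design controls bias as well as variance. Contacting similar patients together lets the whole cohort set the resolution at which nonresponse is corrected, and Theorem 1 shows how far this can go.

The results have limits. Assumption 1 remains untestable. Tuning uses the smoothness exponents, and we have not studied adaptation to them. The constants are large and we report no simulations, so the designs establish what is attainable and would need refinement before use. The logarithmic factor in Theorem 1(a) is proved sharp only when the covariate law is unrestricted, whereas the efficiency threshold also holds for bounded densities. No matching lower bound is claimed for Corollary 1.

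## Appendix A. Upper bounds

### A.1 The pilot

Let $\mathcal B$ be the union of the pilot cubes of probability less than $m^{-4/5}$. Then $P_L(\mathcal B)\le Cm^{-3/4}$.

**Lemma A.1.** *With probability at least $1-Cm^{-2}$, the estimates $\tilde\pi,\tilde\rho,\tilde u,\tilde\nu,\tilde\sigma^2,\tilde\mu$ have error at most $C\xi$ outside $\mathcal B$. On the same event, treating $\tilde e_0$ as fixed,*

$$
\tilde e_0\ge cm/n,\qquad\mathbb E(M\tilde e_0)\le(1+C\xi)m/n,\qquad V(\tilde e_0)\le(1+C\xi)nV^\star .
$$

*Proof.* By the Chernoff and Hoeffding inequalities, the following hold together with the stated probability:

- every cube outside $\mathcal B$ contains at least $m^{1/10}/2$ pilot subjects;
- in these cubes, the averages of $T,M,MD,MDY,MDY^2,TRY$ are within $m^{-1/40}$ of their conditional means;
- for every cube $Q$, the pilot average of $M1(L\in Q)$ is within $m^{-2/5}$ of its mean.

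The regressions of the six variables on $L$ are $\zeta$-Hölder, so they vary by at most $C\xi$ on a cube. The estimates are Lipschitz functions of the six averages near their true values. This proves the first claim.

Let $F(z)=\mathbb E(Me_z)$. Since $w$ is bounded above and below, $F(z)\asymp z$ on $(0,\epsilon^{-1/2}]$. Both the expectation and the pilot average of $M\min(1,z\tilde w)$ differ from $F(z)$ by at most

$$
Cz\{\xi+P_L(\mathcal B)+k_1m^{-2/5}\}\le C\xi F(z).
$$

This gives the first two inequalities.

For the third, $\tilde e_0/e_{\tilde z}=1+O(\xi)$ outside $\mathcal B$, and both allocations are of order $\tilde z$ everywhere. Hence $V(\tilde e_0)\le(1+C\xi)V(e_{\tilde z})$. If $\tilde z=\epsilon^{-1/2}$, then $e_{\tilde z}=1$ and we are done. Otherwise $F(\tilde z)\ge(1-C\xi)m/n$. Optimality of $e_{\tilde z}$ at its own cost then gives $V(e_{\tilde z})\le V\{(1-C\xi)e^\star\}\le nV^\star/(1-C\xi)$. ∎

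The complementary event adds at most $Cm^{-2}$ to the squared risk. For the rest of this appendix we condition on a pilot satisfying the lemma.

### A.2 One configuration

**Lemma A.2.** *Fix the covariates of a configuration of width $J$, with diameter at most $h\le\sqrt d$ and at most $16KJq$ targets. Let the records be independent, with laws $P(\cdot\mid L_i)$, and put*

$$
Z=\sum_{j\text{ target}}\{\varphi(X_j;\hat\theta_j)-\varphi(X_j;\theta)\}.
$$

*Then $|\hat\theta_j|\le C$ and $|Z|\le CJ$. If no member has covariates in $\mathcal B$, then*

$$
|\mathbb EZ|\le CJ(h^{sd}+m^{-1}),\qquad\mathbb EZ^2\le C\{1+J^2(\xi+h^{\zeta/2})\}.
$$

*Proof.* Within a panel, $|W_{ji}|\le1/J$ and $\sum_i|W_{ji}|\le q$. Since $K$ is fixed, all iterates in (2) are bounded.

Let $(\beta_1,\dots,\beta_4)=(\kappa,\beta,\alpha,\beta)$. Polynomial reproduction and Taylor expansion at $L_j$ give

$$
\Big|\sum_iW_{ji}\theta_v(L_i)-\theta_v(L_j)\Big|\le Ch^{\beta_v}.
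$$

Write $\Delta^{(\ell)}_{vj}=\hat\theta^{(\ell)}_{vj}-\theta_v(L_j)$, omitting the superscript when $\ell=K$, and let $u_v=\mathbb E(U_v\mid L)$. Given the earlier panels, $U'_{vi}$ has mean $u_v\theta_v+r_{vi}$ at $L_i$. Here $r_{vi}=0$ for $v\le3$, and $r_{4i}=\pi(1-\gamma)\Delta_{2i}$. Therefore

$$
\mathbb E(\Delta^{(\ell)}_{vj}\mid\text{earlier panels})=\sum_iW_{ji}\left\{\Big(1-\frac{u_v(L_i)}{\tilde u_v(L_i)}\Big)\Delta^{(\ell-1)}_{vi}+\frac{r_{vi}}{\tilde u_v(L_i)}\right\}+O(h^{\beta_v}). \tag{4}
$$

Since $|1-u_v/\tilde u_v|\le C\xi$, taking expectations and iterating gives

$$
|\mathbb E\Delta_{vj}|\le C(\xi^K+h^{\beta_v}). \tag{5}
$$

This holds first for $v\le3$, and then for $v=4$ because $\beta_4=\beta_2$.

The difference between $\Delta_{vj}$ and its conditional mean in (4) is a sum of at most $Jq$ conditionally independent, centred terms bounded by $C/J$. Its $L_4$ norm is at most $CJ^{-1/2}$. Using (4) again, in the same order of $v$, we obtain

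$$
\|\Delta_{vj}\|_4\le Cx,\qquad x=J^{-1/2}+\xi+h^\zeta .
$$

Given the donors, the summands of $Z$ are independent and bounded by $C|\Delta_j|$. By (1), their means are

$$
-\pi(L_j)\Delta_{3j}\Delta_{4j}-u(L_j)\hat\theta_{3j}\Delta_{1j}\Delta_{2j}.
$$

Components 1, 2 and 3 use disjoint panels. Component 4 uses only its own panels and those of component 2. The expectation of each product therefore factorizes, and (5) gives the bound on $\mathbb EZ$. Finally, $\mathbb EZ^2\le C(Jx^2+J^2x^4)\le CJ^2x^4$, because $Jx^2\ge1$. This implies the second bound. ∎

### A.3 Proof of Theorem 2

Put $p=m/n$, so that $pN\asymp mJ^{-1/2}$.

*Geometry.* Each round at least halves the list. Round $r\ge0$ thus has at most $2^{-r}N$ subjects, in $g_r\le2^{-r}N/J$ groups. All but at most $g_0$ audit subjects are targets exactly once.

The groups in a round correspond to subintervals of $[0,1]$ with disjoint interiors. Their diameters therefore satisfy $\sum_Gh_G^d\le C$, and Hölder's inequality gives

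$$
\sum_{G\text{ in round }r}h_G^{yd}\le Cg_r^{1-y},\qquad0<y<1. \tag{6}
$$

Let $\hat\omega$ be the fraction of audit subjects with covariates in $\mathcal B$. The number of groups in round $r$ that meet $\mathcal B$ is at most

$$
N\min(\hat\omega,2^{-r})\le N2^{-r/5}\hat\omega^{4/5}. \tag{7}
$$

Also $\mathbb E\hat\omega^2\le P_L(\mathcal B)^2+P_L(\mathcal B)/N\le Cm^{-3/2}$.

*Budget.* Bound the audit contacts by $\sum_GI_G|G|$. Given the audit covariates, the resulting bound on all contacts has mean at most

$$
m_1+2\delta m+(1-3\delta)(1+C\xi)m\le(1-\delta/2)m.
$$

Its random part is a sum of independent nonnegative terms bounded by $CJ$. By Bernstein's inequality, the budget is exceeded with probability at most $\exp(-cm/J^2)$. We may therefore ignore the cap.

*Bias estimate.* Put $d_j=\varphi(X_j;\tilde\theta)-\varphi(X_j;\theta)$. Write $\hat B=\hat B_1-\hat B_2$, where

$$
\hat B_1=\frac1{pN}\sum_GI_G\sum_{j\text{ target in }G}d_j,\qquad\hat B_2=\frac1{pN}\sum_GI_GZ_G,
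$$

and $Z_G$ is as in Lemma A.2.

The $d_j$ are independent and bounded, with mean $B$ and second moment at most $C\|\tilde\theta-\theta\|^2$. Given all records, $\hat B_1$ has mean $N^{-1}\sum_{j=1}^Nd_j+O(J/N)$ and variance at most $CJ(pN^2)^{-1}\sum_jd_j^2$. Hence

$$
\mathbb E(\hat B_1-B)^2\le C\{J^{3/2}\|\tilde\theta-\theta\|^2/m+(J/N)^2\}.
$$

For $\hat B_2$, condition on the audit covariates and let $\bar s=\min(s,3/4)$. Lemma A.2, (6) and (7) bound its absolute mean by

$$
C\{(J/N)^{\bar s}+m^{-1}+J\hat\omega^{4/5}\}.
$$

Groups within a round are disjoint, so their contributions are independent. The variance of the contribution of round $r$ is at most

$$
\frac{C2^{-r/5}}{pN}\{J^{-1}+J\xi+J(J/N)^{\zeta/(2d)}+J^2\hat\omega^{4/5}\}.
$$

Sum the standard deviations over rounds, square, and average over covariates. Since $J\le\log m$, the expression in braces has expectation at most $C/J$. The expected conditional variance of $\hat B_2$ is thus at most $C/(m\sqrt J)$.

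We have $J^2\mathbb E\hat\omega^{8/5}\le CJ^2m^{-6/5}$ and $(J/N)^{2\bar s}\le CJ^3n^{-2\bar s}$. If $s>3/4$, the latter is $O\{1/(m\sqrt J)\}$. Altogether,

$$
\mathbb E(\hat B-B)^2\le C\left\{\frac{J^{-1/2}+J^{3/2}\|\tilde\theta-\theta\|^2}{m}+J^3n^{-2s}\right\}. \tag{8}
$$

*Main sample.* Since $\tilde e\ge cm/n$, the difference $\varphi_{\tilde e}(X;\tilde\theta)-\varphi_{\tilde e}(X;\theta)$ has mean $B$ and second moment at most $C(n/m)\|\tilde\theta-\theta\|^2$. Thus, before truncation,

$$
\hat\tau-\tau=n_2^{-1}\sum_i\{\varphi_{\tilde e}(X_i;\theta)-\tau\}+\mathrm{Rem},
$$

where $\mathbb E\,\mathrm{Rem}^2$ obeys the bound in (8). The leading term has variance $V(\tilde e)/n_2\le C/m$. Averaging over the pilot proves the risk bound.

Under the further conditions, $\mathrm{Rem}=o_P(m^{-1/2})$ uniformly, $\delta\to0$ and $n_2/n\to1$. By Lemma A.1, $\tilde e$ is feasible and $V(\tilde e)/(n_2V^\star)\to1$. The summands are bounded by $Cn/m$ and have variance of order $n/m$. The Berry–Esseen error is therefore $O(m^{-1/2})$.

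The same bounds hold with $\tilde\theta$ in place of $\theta$, and this substitution changes the variance by a factor $1+o_P(1)$. Chebyshev's inequality then gives consistency of the variance estimate. Truncation has no asymptotic effect, because Assumption 2 implies $\epsilon^2\le\tau\le1-\epsilon^2$. ∎

### A.4 Proof of Theorem 3

We may take the folds to be independent Poisson processes with intensities $n_{li}P$. This changes the squared risk by at most $\exp(-cn)$.

*Signed draws.* For $0\le y\le1$ we have $|\mathsf T_{2k+1}(y)|\le\min\{1,(2k+1)y\}$. For $y\ge1$,

$$
\mathsf T_{2k+1}(y)^2\le(4y^2)^{2k}y^2\le\exp\{(4k+1)y^2\}.
$$

It follows from (3) that

$$
0\le f_k(\lambda)\le1,\qquad\lambda f_k(\lambda)\le2/(k+1). \tag{9}
$$

The absolute coefficients of $\mathsf T_j$ sum to at most $3^j$, and $N!\le(4k+1)^N$ for $N\le2k$. Hence $|a_{k,N}|\le9^{2k+1}$. A draw has weight one when $k=0$, and absolute weight at most $\exp(Ck)$ in general. The efforts of all folds sum to at most $Ct$, so $|\Omega_j|\le\exp(Ct)$.

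Averaged over its fold, the weighted law of a draw is a probability law. It returns nobody with probability $f_{k_{li}}\{n_{li}P_L(\mathcal U)\}$, and otherwise returns a record from $P(\cdot\mid L\in\mathcal U)$. Call this an *ideal draw*.

A search uses each fold at most once, and the region requested does not depend on that fold. Integrating out the folds in reverse order shows that $\mathbb E\{\Omega_j\varphi(X_j;\hat\theta_j)\}$ equals the expectation of $\varphi(X_j;\hat\theta_j)$ under ideal draws. Failed searches count as zero on both sides.

*Bias.* Run level $l$ to completion with ideal draws in every cube, without reference to the target. Consider a step that starts with unserved mass $p=P_L(\mathcal U)>0$.

By Lemma 1, among any $4q_0+1$ points all but at most $q_0$ are served by the others. If all $4q_0$ draws succeed, exchangeability with a further point from $P_L(\cdot\mid\mathcal U)$ shows that the expected new unserved mass is at most $p/4$. By (9), failures add at most

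$$
4q_0\,p\,f_{k_{li}}(n_{li}p)\le C(l+1)^4(i+1)^4/(nt).
$$

Iterate from $i=i_*$ to $0$, use $\sum_i4^{-i}(i+1)^4<\infty$, and sum over cubes. An independent target is left unserved by level $l$ with probability at most

$$
n^{-1}+C(l+1)^42^{-dl}. \tag{10}
$$

At the last level this is at most $Cm^{1/20}n^{-1}\log^4n\le Cm^{-1/2}$.

A configuration found at level $l$ has diameter $h$ with $h^{sd}\le C2^{lsd}(nt)^{-s}$. It lies in a single pilot cube, so it avoids $\mathcal B$ whenever its target does. Given the covariates, its records are independent with laws $P(\cdot\mid L_i)$. Lemma A.2 with $J=1$ and (10) therefore bound the absolute bias by

$$
C(nt)^{-s}\sum_{l\ge0}(l+1)^42^{-dl(1-s)}+Cm^{-1/2}\le C\{(nt)^{-s}+m^{-1/2}\}.
$$

*Variance.* Given the complete records in the folds, the $m_2$ summands are independent and identically distributed. Their average has conditional variance at most $\exp(Ct)/m$. It remains to bound the variance of their conditional mean $\Psi$.

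We use the Poincaré inequality for Poisson processes (Last and Penrose, 2017, Chapter 18). It bounds the variance of a square-integrable functional by the expected squared change caused by adding one point, integrated against the intensity.

Fix a fold with index $(l,i)$. For $Q\in\mathcal Q_l$, run level $l$ in $Q$ without stopping, using the actual folds. Let $\mathcal U_Q$ be the unserved region at the start of step $i$. It is independent of the fixed fold and of the target. Let $N_Q$ count the fold's members in $\mathcal U_Q$.

Add to this fold a record $X'$ with covariate $L'\in Q$. A search is affected only if both $L'$ and its target lie in $\mathcal U_Q$. In that case the weighted law of the draw changes by at most $\exp(Ct)/(N_Q+1)$ in total variation norm. Indeed, for $N_Q>2k_{li}$ the draw is uniform before and after the addition, and for $N_Q\le2k_{li}$ the bound on the coefficients applies.

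The rest of the summand is bounded by $\exp(Ct)$, and depends on this fold only through the draw. Integrating over the target, we find that $\Psi$ changes by at most

$$
\exp(Ct)\,\mathbb E'\left\{\frac{1(L'\in\mathcal U_Q)P_L(\mathcal U_Q)}{N_Q+1}\right\},
$$

where $\mathbb E'$ averages over the search randomization.

A Poisson variable $N$ with mean $\lambda$ satisfies $\mathbb E(N+1)^{-2}\le2/\lambda^2$. By Jensen's inequality, the fold contributes at most

$$
\exp(Ct)\sum_Q\mathbb E\frac{n_{li}P_L(\mathcal U_Q)^3}{(N_Q+1)^2}\le\frac{2\exp(Ct)}{n_{li}}
$$

to the Poincaré bound. Summing over folds gives $\operatorname{Var}\Psi\le\exp(Ct)\,n^{-1}\log^6n$. ∎

## Appendix B. Lower bounds

Auxiliary notation is local to this appendix. In the *baseline* law, $L$ is uniform and $T,R,D,Y$ are independent fair coins, independent of $L$.

### B.1 An information bound for sequential designs

We perturb two regressions with correlated signs, following Robins et al. (2009). Divide $[0,1]^d$ into $k$ equal cubes. Let $\psi$ be a nonzero smooth function supported in the interior of the unit cube, odd under reflection of one coordinate, with $|\psi|\le1$. Let $\psi_Q$ be its rescaled copy on cube $Q$.

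Each cube carries independent parameters $(\lambda_Q,\omega_Q,\omega'_Q)$. The variable $\lambda_Q>0$ has a law not depending on $t$. Given $\lambda_Q$, the two signs have probabilities

$$
\{1+t\,g(\lambda_Q)\omega_Q\omega'_Q\}/4,\qquad|g|\le1,\quad0\le t\le1/2 .
$$

Let $\mathbb Q_t$ be the resulting marginal law of the data.

**Lemma B.1.** *Suppose that, apart from parameter-free factors, the likelihood is a product over cubes. Suppose the term for $Q$ is a function of $\lambda_Q$ times $N_Q$ factors of the form $1+\omega'_Qx+\omega_Qy$. Here $x$ and $y$ are determined by the data, with $|x|\le2\delta_1$, $|y|\le\delta_2$ and $\delta_1,\delta_2\le1/8$. With $\bar g_Q=\mathbb E_0\{g(\lambda_Q)\mid\text{data}\}$,*

$$
\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_t)\le Ct^2\delta_1^2\delta_2^2\,\mathbb E_0\sum_Q\bar g_Q^2N_Q^4\,1(N_Q\ge2,\ \text{some }y\ne0\text{ in }Q).
$$

*Proof.* The posterior factorizes, so $d\mathbb Q_t/d\mathbb Q_0=\prod_Q(1+t\Lambda_Q)$, where

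$$
\Lambda_Q=\mathbb E_0\{g(\lambda_Q)\omega_Q\omega'_Q\mid\text{data}\}=\bar g_Q\,\mathbb E_0(\omega_Q\omega'_Q\mid\text{data}).
$$

We have $\mathbb E_0\Lambda_Q=0$, and $-\log(1+x)\le-x+x^2$ for $|x|\le1/2$. The divergence is thus at most $t^2\sum_Q\mathbb E_0\Lambda_Q^2$.

If $N_Q\le1$ or every $y$ vanishes, the likelihood has no term in $\omega\omega'$, so $\Lambda_Q=0$. In general, the log likelihood of the signs has the form $b_0+b_1\omega'+b_2\omega+b_3\omega\omega'$, with

$$
|b_1|\le CN_Q\delta_1,\qquad|b_2|\le CN_Q\delta_2,\qquad|b_3|\le CN_Q\delta_1\delta_2 .
$$

When $b_3=0$, the posterior mean of $\omega\omega'$ is $\tanh b_1\tanh b_2$. Its derivative in $b_3$ is a variance, at most one. Its absolute value is therefore at most $|b_1b_2|+|b_3|\le CN_Q^2\delta_1\delta_2$. ∎

Sequential choices of contacts contribute only parameter-free factors, so the lemma applies to them.

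### B.2 Proof of Proposition 2

Take $g=1$, $\delta_1=c_1k^{-\kappa/d}$ and $\delta_2=c_1k^{-\beta/d}$; the $\lambda_Q$ play no role. Change the baseline on each cube only through

$$
\rho=\frac{1+\omega'_Q\delta_1\psi_Q}{2},\qquad\nu=\frac12\left(1+\frac{\omega_Q\delta_2\psi_Q}{1+\omega'_Q\delta_1\psi_Q}\right).
$$

For small $c_1$ these laws lie in $\mathcal P$, and they all give the same EHR distribution. Oddness of $\psi$ yields

$$
\tau=\frac12-\frac{\delta_1\delta_2}{4}\left(\int\frac{\psi^2}{1-\delta_1^2\psi^2}\right)\frac1k\sum_Q\omega_Q\omega'_Q .
$$

A contact contributes the factor $1-\omega'_Q\delta_1\psi_Q$ if there is no response, and $1+\omega'_Q\delta_1\psi_Q\pm\omega_Q\delta_2\psi_Q$ otherwise. So $N_Q$ is the number of contacts in $Q$. Dispersion bounds its $j$th factorial moment by $(C_1m/k)^j$. For $k\ge m$, this gives $\mathbb E_0\{N_Q^41(N_Q\ge2)\}\le C(m/k)^2$. Lemma B.1 then bounds the divergence by $Ct^2m^2k^{-1-2s'}$.

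Choose $k\ge m$ of order $m^{2/(1+2s')}$, and let $t$ be a small constant. By Pinsker's inequality, the two mixtures have total variation distance at most $1/4$. Since $k^{-1}\sum_Q\omega_Q\omega'_Q=t+O_P(k^{-1/2})$, their values of $\tau$ concentrate at points separated by order $k^{-s'}$. Thresholding an estimator at the midpoint gives a test, so its worst-case error is at least $ck^{-s'}$. ∎

### B.3 Lower bound in Theorem 1(a)

Compare the baseline with the law that has $\nu=1/2+c/\sqrt m$ and is otherwise the same. The EHR distributions agree, and each contact adds at most $Cc^2/m$ to the divergence. This gives the lower bound $cm^{-1/2}$. It also settles bounded $n$, so suppose $n$ is large.

*The laws.* Put $\delta_1=c_1k^{-\min(\alpha,\kappa)/d}$, $\delta_2=c_1k^{-\beta/d}$ and $x_Q=\omega'_Q\delta_1\psi_Q$. On cube $Q$, change the baseline as follows:

- the density of $L$ is proportional to $\lambda_Q(1+x_Q)$;
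- $\pi=1/\{2(1+x_Q)\}$ if $\alpha\le\kappa$, and $\rho=1/\{2(1+x_Q)\}$ otherwise;
- $\nu=(1+\omega_Q\delta_2\psi_Q)/2$.

For small $c_1$ these laws lie in $\mathcal P$. Since $\int\psi=0$,

$$
\tau=\frac12+\frac{\|\psi\|_2^2\,\delta_1\delta_2}{4}\,\frac{\sum_Q\lambda_Q\omega_Q\omega'_Q}{\sum_Q\lambda_Q}. \tag{11}
$$

Take $k$ to be the least $d$th power that is at least $2n/\mathbb E\lambda$.

*A more informative experiment.* Generate a Poisson process of subjects with intensity $(\sum_Q\lambda_Q)P$. Reveal the EHR record and $MD$ for every subject. If there are at least $n$ subjects, run the given procedure on $n$ of them chosen at random. These form an independent sample from $P$.

Let $N_Q$ count all subjects in $Q$. Apart from parameter-free factors, the likelihood of the cube is $\lambda_Q^{N_Q}\exp(-\lambda_Q)$ times one factor per subject. For $MD=0$ this factor is $1$, $1+x_Q$ or $1+2x_Q$. For $MD=1$ it is $1\pm\omega_Q\delta_2\psi_Q$ if the subject is contacted, and $1$ otherwise. Thus Lemma B.1 applies with $\bar g_Q=\bar g(N_Q)$, where

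$$
\bar g(N)=\frac{\mathbb E\{g(\lambda)\exp(-\lambda)\lambda^N/N!\}}{\mathbb E\{\exp(-\lambda)\lambda^N/N!\}} .
$$

At most $m$ cubes contain a contact. For every design, therefore,

$$
\mathrm{KL}(\mathbb Q_0\,\|\,\mathbb Q_t)\le Cm(t\Delta\iota)^2, \tag{12}
$$

where

$$
\Delta=\frac{\|\psi\|_2^2\,\delta_1\delta_2}{4}\,\frac{\mathbb E\{\lambda g(\lambda)\}}{\mathbb E\lambda},\qquad\iota=\frac{\mathbb E\lambda}{\mathbb E\{\lambda g(\lambda)\}}\,\sup_{N\ge2}N^2|\bar g(N)| .
$$

*The prior.* We match moments as in Wu and Yang (2019). A design can seek out unusually crowded cubes, so we need $\bar g(N)$ to be small for every $N\ge2$. We therefore add a component that makes most crowded cubes uninformative.

Let $\ell\ge2$. Let $y_1,\dots,y_\ell$ be the alternation points of the Chebyshev polynomial of degree $\ell-1$ on $[\ell^{-2},1]$. Let $a_j$ be the Lagrange weights for evaluation at zero. Then $\sum_ja_j=1$, and $\sum_ja_jy_j^r=0$ for $1\le r<\ell$. The weights alternate in sign, so

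$$
\sum_j|a_j|=\mathsf T_{\ell-1}\Big(\frac{\ell^2+1}{\ell^2-1}\Big)\le\Big(\frac{\ell+1}{\ell-1}\Big)^{\ell-1}<8 .
$$

With $b=\ell/25$, give $\lambda$ the following law:

- mass $|a_j|/(16\ell^2y_j)$ at $by_j$, where $g=\operatorname{sign}a_j$;
- mass $\ell^{-2}$ distributed exponentially with mean $\ell$;
- the remaining mass at a point of $(0,1/\ell]$ other than the $by_j$.

Set $g=0$ away from the points $by_j$. The first component has total mass at most $1/2$, and

$$
\frac1\ell\le\mathbb E\lambda\le\frac3\ell,\qquad\mathbb E\lambda^2\le C,\qquad\mathbb E(\lambda g)=\frac1{400\ell},\qquad\mathbb E(\lambda^rg)=0\quad(2\le r\le\ell).
$$

For $N\ge2$, expand $\exp(-\lambda)$ and use $\binom rN2^N\le3^r$. The numerator of $\bar g(N)$ has absolute value at most

$$
\sum_{r>\ell,\ r\ge N}\binom rN\frac{b^r}{r!}\le2^{-N}\sum_{r>\ell}\frac{(3b)^r}{r!}\le2^{-N}\exp\{-2\ell+3b\exp(2)\}\le2^{-N}\exp(-\ell).
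$$

The exponential component makes the denominator at least $\ell^{-2}(\ell+1)^{-1}(2/3)^N$. Hence

$$
\iota\le C\ell^3\exp(-\ell),\qquad k\asymp n\ell,\qquad\Delta\asymp(n\ell)^{-s}. \tag{13}
$$

*Conclusion.* Suppose $\ell=O(\log n)$. By Chebyshev's inequality, the process has at least $n$ subjects with probability tending to one. The same inequality and (11) give

$$
\tau=1/2+\Delta\{t+O_P(\sqrt{\ell/n})\}. \tag{14}
$$

Take $t=1/2$ and $\ell=\ell_0+\lceil\log(2+mn^{-2s})\rceil$. By (12) and (13), the divergence is at most $C\ell^6\exp(-\ell)$. For a large constant $\ell_0$, the total variation distance is at most $1/4$. The midpoint test and (14) give worst-case error at least $c(n\ell)^{-s}$, as required. ∎

### B.4 Proof of Theorem 1(b)

Sufficiency is Theorem 2. For necessity, pass to a subsequence along which $mn^{-2s}$ is bounded away from zero. Suppose a procedure is uniformly asymptotically normal as stated, with $v_n(P)\le C_0/m$.

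Fix a prior from Section B.3. Then $\sqrt m\,\Delta$ is bounded away from zero, so we can fix $x\in(0,1]$ small enough that $t=x/(\sqrt m\,\Delta)\le1/2$. By (14) and $m\le n$, the quantity $\sqrt m(\tau-1/2)$ tends in probability to $0$ under the first mixture and to $x$ under the second.

By the assumed normality, the midpoint test has each error probability at most $\Phi\{-x/(3\sqrt{C_0})\}+o(1)$, where $\Phi$ is the standard normal distribution function. The total variation distance is therefore at least $c'x-o(1)$, with $c'$ depending only on $C_0$. By (12), it is at most $Cx\iota$. Choosing $\ell$ at the outset so that $\iota<c'/C$ gives a contradiction.

For densities in $[1/2,2]$, it suffices to find priors supported on $[4,7]$ with arbitrarily small $\iota$. For any such fixed prior, $k\asymp n$ and (14) holds with remainder $O_P(n^{-1/2})$, so the same argument applies.

For a finitely supported signed measure $\varsigma$ on $[4,5]$, put

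$$
\|\varsigma\|_*=\sup_{N\ge2}6^{-N}\Big|\int\lambda^N\exp(-\lambda)\,d\varsigma\Big|.
$$

Suppose $|\int\lambda\,d\varsigma|\le C\|\varsigma\|_*$ for all such $\varsigma$. The Hahn–Banach theorem, applied in the space of sequences tending to zero, then gives absolutely summable coefficients $b_N$ with

$$
\lambda\exp(\lambda)=\sum_{N\ge2}b_N(\lambda/6)^N\quad\text{on }[4,5].
$$

This identity extends analytically to $|\lambda|<6$. That is impossible, because the right side has no linear term.

The ratio $\int\lambda\,d\varsigma/\|\varsigma\|_*$ can therefore be made arbitrarily large. Normalize $|\varsigma|$ to have mass $1/2$, add mass $1/2$ at $7$, and let $g$ be the density of $\varsigma$ with respect to this law. Then $|\bar g(N)|\le C(6/7)^N\|\varsigma\|_*$, so $\iota$ can be made arbitrarily small. ∎

### B.5 Proof of Proposition 1

Let $S_1=M(Y-\nu)/(\pi\rho e^\star)$, and define

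$$
dP_t=(1+tS_0/n)(1+tS_1/n)\,dP,\qquad|t|\le u/\sqrt{V^\star}.
$$

Since $|S_0|/n$ and $|S_1|/n$ are at most $C/m$, these laws lie in $\mathcal N_{Cu}$ for large $m$. The first factor tilts the EHR record. The second tilts the missing outcome and leaves $\rho$ unchanged.

The complete-data influence function is $S_0+M(Y-\nu)/\pi$, so the derivative of $\tau(P_t)$ at zero is $V^\star$. The second derivative is $O(m^{-2})$. The derivative is therefore $\{1+o(1)\}V^\star$ throughout the interval.

Successive scores are martingale differences. The Fisher information of any design thus equals

$$
\{1+o(1)\}\,n^{-2}\Big\{n\mathbb ES_0^2+\mathbb E_t\sum_{i\text{ contacted}}(w/e^\star)^2(L_i)\Big\}.
$$

We claim that the expected sum is at most $\{1+o(1)\}n\mathbb E(Mw^2/e^\star)$. This is immediate if $e^\star=1$. Otherwise $e^\star=e_z$ and $n\mathbb E(Me^\star)=m$. Since $(w/e^\star)^2=z^{-2}+(w^2-z^{-2})_+$, the expected sum is at most

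$$
mz^{-2}+n\mathbb E_t\{M(w^2-z^{-2})_+\}=\{1+o(1)\}\,n\mathbb E(Mw^2/e^\star).
$$

The information is therefore at most $\{1+o(1)\}V^\star$.

The van Trees inequality bounds the Bayes risk below by the squared average derivative of the estimand, divided by the sum of the average Fisher information and the prior information (Gill and Levit, 1995). A squared-cosine prior on our interval has information at most $10V^\star/u^2$. The worst-case squared risk is thus at least $\{1-o(1)\}V^\star/(1+10/u^2)$. Letting $u\to\infty$ completes the proof. ∎
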